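\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\ME}{\mathcal{M}_{\mathcal{E}}}
\newcommand{\R}{R_{\alpha}}
\newcommand{\D}{D_{\alpha}}
\newcommand{\tn}{\widehat{\theta}_{n}}
\newcommand{\qn}{\widehat{q}_{n}}
\newcommand{\Dn}{\widehat{D}_{n}}

\begin{document}

\title[Power divergence and smooth moment models]{Power divergence and smooth moment models, a short proof of consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Broniatowski and Moutsouka obtained a consistency theorem for minimum power divergence estimators in smooth semiparametric models under moment restrictions. We prove it by passing to the limit once in the inequality which defines the estimator. The only probabilistic input is the convergence of sample moments; no uniform law of large numbers and no general theorem on M-estimators is used. The proof gives almost sure convergence under fewer hypotheses. It also covers models with a nuisance parameter, which one of the original hypotheses excludes. When the true law is not in the smooth model, two of the three original limits have to be understood relative to its projection, as an example shows.
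\end{abstract}

\maketitle

\section{Introduction}

A model given by moment restrictions attaches a whole class of distributions to each value of the parameter. Empirical likelihood and its extensions \cite{Owen,BK} estimate the parameter by reweighting the observations, so they return no density. If the density is known to be smooth, one may instead minimize a divergence over the smooth densities which satisfy the restrictions. Broniatowski and Moutsouka \cite{BM} study this procedure, and their main theorem states that it is consistent.

The procedure has two steps: a minimization over the density for a fixed parameter, then a minimization over the parameter. Must the proof follow these two steps, and must it control the empirical criterion uniformly over the model? We show that neither is necessary.

\subsection{Power divergences}

Let $K\subset\mathbb{R}^{m}$ be compact, let $\lambda$ be the Lebesgue measure on $K$, and fix $\alpha\in(0,1]$. For a continuous function $q\geq0$ and a probability measure $P$ on $K$ put
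\[
\R(q,P):=\int q^{1+\alpha}\,d\lambda-\Big(1+\frac1\alpha\Big)\int q^{\alpha}\,dP .
\]
When $P$ has a density $p$, the power divergence of Basu, Harris, Hjort and Jones \cite{BHHJ} is
\[
\D(q,P):=\R(q,P)+\frac1\alpha\int p^{1+\alpha}\,d\lambda .
\]
For $u,v\geq0$, Young's inequality $(1+\alpha)u^{\alpha}v\leq\alpha u^{1+\alpha}+v^{1+\alpha}$ is strict unless $u=v$. Hence
\begin{equation}\label{young}
\D(q,P)\geq0,\quad\text{with equality if and only if }q=p\ \ \lambda\text{-a.e.}
\end{equation}
For a set $A$ of functions, $\R(A,P)$ and $\D(A,P)$ denote the infima over $q\in A$.

\subsection{The consistency theorem}

Let $\M$ be the moment constrained model and $\ME$ its smooth part; both are defined in Section \ref{sec:notation}. Let $P_n$ be the empirical measure of an i.i.d.\ sample from a law $P_0$ with parameter $\theta_0$, and let $(\tn,\qn)$ be the estimated parameter and density. Theorem 5 of \cite{BM} assumes six conditions, (E1), (E2) and (M1)--(M4). It asserts that for $P_0$ in $\M$ or in $\ME$,
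\begin{equation}\label{claim}
\D(\M,P_n)\to0,\qquad \tn\to\theta_0,\qquad \sup_K|\qn-p_{\theta_0}|\to0
\end{equation}
in probability. The first quantity is the plug-in divergence \eqref{plugin} below.

Corollary \ref{cor} proves this theorem with almost sure convergence. For $P_0\in\ME$ it gives the three limits as written. For $P_0\in\M\setminus\ME$ it gives the second as written, the third with $p_{\theta_0}$ the density of the projection of $P_0$ on $\ME$, and the first with $0$ replaced by the divergence between $P_0$ and that projection. This qualification is forced, since otherwise the first and third limits are false (Example \ref{ex:affine}).

\subsection{Alternative proofs}

In \cite{BM} the theorem is preceded by fifteen auxiliary statements. Projections on each submodel are shown to exist and to be unique. A Donsker theorem from \cite{VW} provides a uniform law of large numbers, and the argmin theorem \cite[Theorem 5.7]{V} is applied to the inner minimization. The resulting convergence is made uniform in $\theta$. A second Glivenko--Cantelli argument and a second use of the argmin theorem then handle the outer minimization.

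We know of no other proof written for this theorem, but general results offer shorter routes. The closest is that of Ju\'arez and Schucany \cite{JS}, who deduce the consistency of the parametric power divergence estimator from Wald's theorem \cite{Wald}, \cite[Theorem 5.14]{V}. By Lemma \ref{lem}(a) below, their result applies under (M4) and gives the second limit in \eqref{claim}. The work is then inside Wald's theorem. Its proof, also in the streamlined form of Chafa\"{\i} and Concordet \cite{CC}, forms envelopes of the criterion over small balls, shrinks the balls by monotone convergence, applies the law of large numbers to the envelopes and extracts a finite subcover. For nonparametric classes, including Lipschitz and moment constraints, Royset and Wets \cite{RW} rely on a law of large numbers for the epigraphs of random semicontinuous functions.

\subsection{Specificity of the present approach}

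Those routes all control the random criterion over sets of candidate densities. We need its limit only along a convergent sequence of densities, and there it follows from the triangle inequality. Thus the probabilistic step does not involve the model at all, and the rest is deterministic. The three limits in \eqref{claim} come from one subsequence, and no projection on a submodel is constructed. The complete proof consists of Lemma \ref{lem}(a), Proposition \ref{prop} and Section \ref{sec:consistency}.

The principle of deducing consistency from the continuity of a minimizer is classical, and we claim no credit for it. It belongs to the minimum distance method of Wolfowitz \cite{Wolf} and Beran \cite{Beran}. The passage to the limit is the one in Berge's maximum theorem \cite{Berge}, used with weak convergence of measures by Robinson and Wets \cite{RobW}. The almost sure weak convergence of $P_n$ is due to Varadarajan \cite{Var}. We prove the little that is needed from these sources. Our contribution is the reduction of the theorem of \cite{BM} to this argument, together with the weaker hypotheses and the correction which result from it.

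\section{Notation and properties of the smooth model}\label{sec:notation}

\subsection{Constraints}

As in \cite{BM}, the measure $\lambda$ has support $K$, so continuous functions which agree $\lambda$-a.e.\ agree on $K$. The parameter set $\Theta\subset\mathbb{R}^{k}$ is compact. The function $g:K\times\Theta\to\mathbb{R}^{l}$ is bounded and measurable, and
\begin{equation}\tag{G}
\sup_{x\in K}\|g(x,\theta_n)-g(x,\theta)\|\to0\quad\text{whenever }\theta_n\to\theta ;
\end{equation}
see \cite[Section 2.1]{BM}. Let $\M_\theta$ be the set of probability measures $Q$ on $K$ with $\int g(x,\theta)\,dQ(x)=0$, and let $\M:=\bigcup_{\theta}\M_\theta$. The observations $X_1,X_2,\dots$ are i.i.d., with law $P_0\in\M_{\theta_0}$ and density $p_0$.

\subsection{Regularity and smoothness assumptions}

Equip $\mathcal{C}(K)$ with the distance $d(q,q'):=\sup_K|q-q'|$; a bar denotes closure for $d$. Given a class $E\subset\mathcal{C}(K)$ of nonnegative functions, put
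\[
F_\theta:=\{q\in E:\ q\,d\lambda\in\M_\theta\},\qquad F:=\bigcup_{\theta\in\Theta}F_\theta .
\]
Each $F_\theta$ is assumed nonempty. The smooth model $\ME$ is the set of laws with a density in $F$. In this notation the conditions of \cite{BM} are the following.

\begin{itemize}
\item[(E1)] The class $E$ is uniformly bounded.
\item[(E2)] The functions $q^{\alpha}$, $q\in E$, have a common Lipschitz constant.
\item[(M1)] The sets $\M_\theta$ are pairwise disjoint.
\item[(M2)] For each $\varepsilon>0$ there is $\delta>0$ such that $d(q,q')>\delta$ whenever $q\in F_\theta$, $q'\in F_{\theta'}$ and $|\theta-\theta'|>\varepsilon$.
\item[(M3)] $\D(F_{\theta_0},P_0)<\D(F_\theta,P_0)$ for all $\theta\neq\theta_0$.
\item[(M4)] There is $C>0$ such that, for all $\delta>0$, $d(q,q')<C\delta$ whenever $q\in F_\theta$, $q'\in F_{\theta'}$ and $|\theta-\theta'|<\delta$.
\end{itemize}

Condition (M3) presupposes $\int p_0^{1+\alpha}d\lambda<\infty$, which we assume throughout. It is then unchanged if $\D$ is replaced by $\R$. Besides (M3) we shall use only one property of the model.

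\begin{itemize}
\item[(M5)] If $\theta_n\to\theta$ and $q_n\in F_{\theta_n}$, then a subsequence of $(q_n)$ converges uniformly to an element of $\overline{F_\theta}$.
\end{itemize}

\begin{lemma}\label{lem}
Condition \textup{(M5)} holds in each of the following cases.
\begin{itemize}
\item[(a)] \textup{(M4)} holds. In this case each $F_\theta$ has a single element $q_\theta$, and
\begin{equation}\label{lip}
d(q_\theta,q_{\theta'})\leq C|\theta-\theta'| .
\end{equation}
\item[(b)] \textup{(E1)} and \textup{(E2)} hold, and $d(q,F_{\theta'})\leq C|\theta-\theta'|$ for all $\theta,\theta'$ and all $q\in F_\theta$.
\item[(c)] \textup{(E1)} and \textup{(E2)} hold, and $E$ is closed. In this case each $F_\theta$ is closed.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of \textup{(a)}]
Letting $\delta$ decrease to $|\theta-\theta'|$ gives $d(q,q')\leq C|\theta-\theta'|$ for $q\in F_\theta$ and $q'\in F_{\theta'}$. For $\theta=\theta'$ this says that $F_\theta$ is a singleton. Then \eqref{lip} and (M5) follow.
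\end{proof}

So (M4), as stated, leaves no room for a nuisance parameter. Cases (b) and (c) show that our proof does not depend on this accident. Case (b) weakens (M4) to a Lipschitz condition for the Hausdorff distance, and case (c) drops it. They are not needed for the theorem of \cite{BM}, and are checked in the Appendix.

\subsection{The estimator}

Let $P_n:=\frac1n\sum_{i=1}^{n}\delta_{X_i}$ and let $0\leq\eta_n\to0$. We call estimator any pair $(\tn,\qn)$ such that
\begin{equation}\label{est}
\qn\in F_{\tn},\qquad \R(\qn,P_n)\leq\R(F,P_n)+\eta_n .
\end{equation}
Since $\inf_\theta\inf_{F_\theta}=\inf_F$, the two-step estimator of \cite{BM} is the case $\eta_n=0$.

The measure $P_n$ has no density, so the symbol $\D(\M,P_n)$ in \eqref{claim} needs a definition. Following \cite[Section 5]{BM}, we minimize over the smooth model and substitute $P_n$ for $P_0$ in the part of $\D$ which depends on $q$. This gives
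\begin{equation}\label{plugin}
\Dn:=\R(F,P_n)+\frac1\alpha\int p_0^{1+\alpha}\,d\lambda .
\end{equation}

\section{Projection: stability and existence}

This section is deterministic. Probability measures $\mu_n$ on $K$ converge weakly to $\mu$ if $\int f\,d\mu_n\to\int f\,d\mu$ for every $f\in\mathcal{C}(K)$.

\begin{proposition}\label{prop}
Let $\mu_n\to\mu$ weakly, and let $q_n\in F$ converge uniformly to $q$. Then
\begin{equation}\label{cont}
\R(q_n,\mu_n)\to\R(q,\mu).
\end{equation}
If moreover $\R(q_n,\mu_n)\leq\R(F,\mu_n)+\eta_n$ with $\eta_n\to0$, then
\begin{equation}\label{min}
\R(F,\mu_n)\to\R(q,\mu)=\R(F,\mu).
\end{equation}
\end{proposition}

\begin{proof}
Positive powers are uniformly continuous on bounded subsets of $[0,\infty)$, so $q_n^{1+\alpha}\to q^{1+\alpha}$ and $q_n^{\alpha}\to q^{\alpha}$ uniformly. Now \eqref{cont} follows from
\[
\Big|\int q_n^{\alpha}\,d\mu_n-\int q^{\alpha}\,d\mu\Big|\leq d(q_n^{\alpha},q^{\alpha})+\Big|\int q^{\alpha}\,d(\mu_n-\mu)\Big|\to0 .
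\]
For any fixed $q'\in F$, use \eqref{cont} on both sides of
\[
\R(q_n,\mu_n)\leq\R(q',\mu_n)+\eta_n
\]
to get $\R(q,\mu)\leq\R(q',\mu)$. Thus $\R(q,\mu)\leq\R(F,\mu)$. Conversely, $\R(F,\mu)\leq\R(q_n,\mu)\to\R(q,\mu)$. Finally $\R(F,\mu_n)$ is within $\eta_n$ of $\R(q_n,\mu_n)$, so it has the same limit.
\end{proof}

\begin{remark}
Under (M5) estimators exist. Indeed, as $\Theta$ is compact, any minimizing sequence for $\R(\cdot,\mu)$ on $F$ has a subsequence converging to an element $q$ of some $\overline{F_\theta}$. By \eqref{cont}, $\R(F,\mu)=\R(q,\mu)$ is finite. So \eqref{est} can be met for any $\eta_n>0$. It can be met for $\eta_n=0$ when the sets $F_\theta$ are closed, as in cases (a) and (c) of Lemma \ref{lem}.
\end{remark}

\section{Asymptotic properties}

\subsection{Consistency}\label{sec:consistency}

\begin{theorem}\label{thm}
Assume \textup{(M3)} and \textup{(M5)}. With probability one, every sequence satisfying \eqref{est} has the following properties.
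\begin{itemize}
\item[(i)] $\Dn\to\D(F,P_0)$ and $\tn\to\theta_0$.
\item[(ii)] If $P_0\in\ME$, with density $p_0\in F$, then $\Dn\to0$ and $d(\qn,p_0)\to0$.
\item[(iii)] If $F_{\theta_0}$ is convex, then $\D(\cdot,P_0)$ has a unique minimizer $q^{*}$ on $\overline{F_{\theta_0}}$, and $d(\qn,q^{*})\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
There are countably many monomials, so by the strong law of large numbers, almost surely $\int h\,dP_n\to\int h\,dP_0$ for every polynomial $h$. Fix such a sample. Polynomials are dense in $\mathcal{C}(K)$ by the Weierstrass theorem, hence $P_n\to P_0$ weakly.

By the compactness of $\Theta$ and (M5), any subsequence has a further subsequence along which $\tn\to\theta$ and $\qn\to q\in\overline{F_\theta}$. It suffices to show that along it the limits are the stated ones.

By \eqref{min}, $\Dn\to\D(F,P_0)$. Since $q\in\overline{F_\theta}$, \eqref{cont} and \eqref{min} give
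\[
\R(F_\theta,P_0)\leq\R(q,P_0)=\R(F,P_0)\leq\R(F_{\theta_0},P_0).
\]
By (M3), $\theta=\theta_0$. This proves (i), and shows that $q$ minimizes $\D(\cdot,P_0)$ on $\overline{F_{\theta_0}}$.

If $p_0\in F$, then $\D(q,P_0)=\D(F,P_0)=0$ and $q=p_0$, by \eqref{young}. This proves (ii).

Finally $u\mapsto u^{1+\alpha}$ is strictly convex and $u\mapsto-u^{\alpha}$ is convex, so $\D(\cdot,P_0)$ is strictly convex. If $F_{\theta_0}$ is convex, $q$ is therefore its only minimizer on $\overline{F_{\theta_0}}$. This proves (iii).
\end{proof}

The theorem of \cite{BM} is a special case, and uses only two of its six conditions.

\begin{corollary}\label{cor}
Assume \textup{(M3)} and \textup{(M4)}. Then $q_{\theta_0}$ is the density of the unique $\D$-projection of $P_0$ on $\ME$, and almost surely
\[
\Dn\to\D(q_{\theta_0},P_0),\qquad\tn\to\theta_0,\qquad d(\qn,q_{\theta_0})\to0 .
\]
If $P_0\in\ME$, then $q_{\theta_0}=p_0$ and the first limit is $0$. Otherwise the first limit is positive.
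\end{corollary}

\begin{proof}
By Lemma \ref{lem}(a), (M5) holds and $F_\theta=\{q_\theta\}$. So (M3) says that $q_{\theta_0}$ is the unique minimizer of $\D(\cdot,P_0)$ on $F$. Theorem \ref{thm}(i) gives the first two limits, and \eqref{lip} gives the third. Since $P_0\in\M_{\theta_0}$, we have $P_0\in\ME$ exactly when $q_{\theta_0}$ is a density of $P_0$. The last assertions follow from \eqref{young}.
\end{proof}

The null set does not depend on the choice of $(\tn,\qn)$. For any measurable choice, the limits hold a fortiori in probability.

\subsection{A remark on the correctly specified case}\label{sec:smooth}

When $P_0\in\ME$, conditions (E1), (E2) and (M2) alone give the three limits in \eqref{claim}, almost surely. Indeed, under (E1) and (E2) every subsequence of $(\qn)$ has a uniformly convergent subsequence (see the Appendix). By \eqref{min} and \eqref{young}, its limit is $p_0$ and $\Dn\to0$ along it. Hence $\Dn\to0$ and $d(\qn,p_0)\to0$. Since $p_0\in F_{\theta_0}$, (M2) then gives $\tn\to\theta_0$.

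\section{Two examples with polynomials}

Take $K=[0,1]$ and $g(x,\theta)=x-\theta$. Then (G) and (M1) hold. So does (M2), because $|\theta-\theta'|\leq d(q,q')/2$ for $q\in F_\theta$ and $q'\in F_{\theta'}$. The polynomial $\psi(x):=6x^{2}-6x+1$ is orthogonal to $1$ and $x$ in $L^{2}(\lambda)$, with $\sup_K|\psi|=1$ and $\int\psi^{2}d\lambda=1/5$.

\begin{example}[A model which violates (M4)]
The simulation in \cite[Section 7]{BM} uses $\alpha=1/2$ and quadratic polynomials near
\[
p_0(x)=4x^{2}-\tfrac{26}{5}x+\tfrac{34}{15},
\]
a density with mean $\theta_0=0.4$ and minimum $173/300$. To be definite, let $\Theta=[0.35,0.45]$ and let $E$ consist of the polynomials $q$ of degree at most two with $d(q,p_0)\leq1/2$. Each $F_\theta$ contains $p_0+12(\theta-\theta_0)(x-\frac12)$. The elements of $E$ have bounded coefficients and are bounded away from $0$, so (E1) and (E2) hold.

The set $F_{\theta_0}$ contains $p_0+t\psi$ for all $|t|\leq1/2$. Hence (M4) fails, and Theorem 5 of \cite{BM} does not apply. Section \ref{sec:smooth} does apply, and gives all of \eqref{claim}.
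\end{example}

\begin{example}[A true law outside the smooth model]\label{ex:affine}
Let $\alpha=1$, $\Theta=[0.4,0.6]$ and $E=\{q_\theta:\theta\in\Theta\}$, where
\[
q_\theta(x):=1+12\big(\theta-\tfrac12\big)\big(x-\tfrac12\big).
\]
This is a positive density with mean $\theta$, and $d(q_\theta,q_{\theta'})=6|\theta-\theta'|$. So (E1), (E2) and (M4) hold. If $p_0$ is any square integrable density with mean $\theta_0\in\Theta$, then $p_0-q_{\theta_0}$ is orthogonal to the affine functions, and
\[
D_1(q_\theta,P_0)=\int(q_\theta-p_0)^{2}\,d\lambda=12(\theta-\theta_0)^{2}+\int(q_{\theta_0}-p_0)^{2}\,d\lambda .
\]
Thus (M3) holds as well.

Take $p_0=1-\psi=6x(1-x)$. Then $P_0\in\M$, $\theta_0=1/2$ and $q_{\theta_0}=1$. By Corollary \ref{cor}, almost surely
\[
\tn\to\tfrac12,\qquad\Dn\to\tfrac15,\qquad d(\qn,p_0)\to1 .
\]
All six conditions hold, yet the first limit in \eqref{claim} fails, and so does the third if $p_{\theta_0}$ means the true density. Minimizing over all continuous densities in $\M$ would not restore the first limit. That infimum is $-\infty$, as one sees by adding to the uniform density a spike of height $H$ and width $H^{-2}$ at $X_1$, normalizing, and letting $H\to\infty$.
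\end{example}

\section{Conclusion}

Consistency in smooth moment constrained models rests on the joint continuity \eqref{cont} of the criterion in the density and in the law of the data. Condition (M5) supplies limit points, the inequality defining the estimator makes them projections of $P_0$, and (M3) identifies their parameter. The sample enters only through the weak convergence of $P_n$ to $P_0$, so the same conclusions hold for stationary ergodic observations. The argument says nothing about rates or limit distributions, which \cite{BM} also leaves open.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem}(b) and (c)}

Let $(q_n)$ be any sequence in $E$. By (E1) and (E2) the functions $q_n^{\alpha}$ are uniformly bounded and equicontinuous on the compact set $K$. By the Arzel\`a--Ascoli theorem they converge uniformly along a subsequence. Along it, $q_n=(q_n^{\alpha})^{1/\alpha}$ converges uniformly to some $q$. Suppose now that $q_n\in F_{\theta_n}$ and $\theta_n\to\theta$.

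In case (b), $d(q,F_\theta)\leq d(q,q_n)+C|\theta_n-\theta|\to0$, so $q\in\overline{F_\theta}$.

In case (c), $q$ is a probability density in $E$. By (G), $g(\cdot,\theta_n)q_n\to g(\cdot,\theta)q$ uniformly, so $\int g(\cdot,\theta)q\,d\lambda=0$ and $q\in F_\theta$. Taking $\theta_n=\theta$ shows that $F_\theta$ is closed. \qed

\end{document}
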